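# Exact Tolerances and Matching Complexity Bounds for Two-Step Line Searches with Nonincreasing Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chumpungam, Sarnmeta and Suantai proposed an inertial algorithm in which two forward–backward steps share one line search. Their search compares the mean of two gradient differences with the length of the two steps, using a tolerance $\delta<1/8$. We determine how far this test can be relaxed in the variant with nonincreasing step sizes that they suggest for their complexity theorem. The mean may be replaced by any monotone gauge $\nu$. For Lipschitz gradients, summable inertia and dimension at least two, the algorithm converges weakly on every solvable convex problem if and only if $\delta$ is at most the minimum of $\nu$ on the unit quarter circle. The exact tolerance is thus $1/2$ for the mean and $1/\sqrt2$ for the maximum. Without inertia, we also determine, up to an absolute factor, the best constant in an $O(1/N)$ bound for the best iterate that involves no Lipschitz constant. This constant stays bounded up to the exact tolerance for the mean, and it blows up for the maximum.

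**Keywords:** convex minimization; forward–backward algorithm; line search; inertial technique; counterexample; complexity lower bound

## 1. Introduction

Many models in imaging and machine learning take the form

$$\min_{x\in H} F(x),\qquad F:=f+g, \tag{1}$$

where $H$ is a real Hilbert space. The forward–backward algorithm solves (1) by iterating

$$T_\alpha x:=\operatorname{prox}_{\alpha g}(x-\alpha\nabla f(x)).$$

Bello Cruz and Nghia [1] selected $\alpha$ by a line search on gradient differences. This allowed them to replace Lipschitz continuity of $\nabla f$ by the following hypotheses.

**Assumption 1.** The functions $f,g:H\to\mathbb R\cup\{+\infty\}$ are proper, convex and lower semicontinuous, and $\operatorname{dom}g\subseteq\operatorname{dom}f$.

**Assumption 2.** The function $f$ is differentiable on an open set containing $\operatorname{dom}g$. On each bounded subset of $\operatorname{dom}g$, its gradient is bounded and uniformly continuous.

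Later works let two steps $L=T_\alpha x$ and $S=T_\alpha L$ share one test,

$$\alpha\,\nu\big(\|\nabla f(L)-\nabla f(x)\|,\ \|\nabla f(S)-\nabla f(L)\|\big)\le\delta\big(\|L-x\|+\|S-L\|\big). \tag{2}$$

Kankam et al. [2] took $\nu(a,b)=\max\{a,b\}$, and a weighted variant appears in [3]. Chumpungam et al. [4] took $\nu(a,b)=(a+b)/2$, which accepts more trial steps than the maximum. They proved weak convergence for $\delta<1/8$, summable inertia and step sizes bounded below.

The complexity theorem of [4] also requires nonincreasing step sizes, which [4, Remark 1] obtains by starting each search from the previous step. Its bound is $O(1/t_n^2)$ for a sequence $t_n$ built from the inertial parameters. Summable inertia forces $t_n\to1$, so that bound does not give a rate of decay.

We ask how far the test can be relaxed for this variant, and what the relaxation costs. Call $\nu:[0,\infty)^2\to[0,\infty)$ a *gauge* if it is continuous, positively homogeneous, nondecreasing in each variable and positive away from the origin. Define

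$$\delta_*:=\min\{\nu(a,b):a,b\ge0,\ a^2+b^2=1\} \tag{3}$$

and, for $\delta\le\delta_*$,

$$K:=\inf\big\{k\ge1:\ \min\{a,b\}^2\le k(1-a^2-b^2)\text{ whenever }\nu(a,b)\le\delta\big\}, \tag{4}$$

with $\inf\emptyset=+\infty$. These two numbers answer both questions.

- If $\delta\le\delta_*$, the gradient is Lipschitz and the inertia tends to zero, the algorithm converges weakly (Theorem 1). If $\delta<\delta_*$ and there is no inertia, Assumptions 1 and 2 suffice (Theorem 2).
- If $\delta>\delta_*$, then for every summable inertial sequence the algorithm fails on a smooth convex function of two variables (Theorem 3).
- Without inertia, the best constant in an $O(1/N)$ bound for the best iterate lies between $K/320$ and $K/2$, in the normalization of Theorems 4 and 5.

Several techniques come from earlier work. Expanding a squared gradient difference and carrying a squared step in the energy are ideas used for adaptive methods by Malitsky and Mishchenko [5]. The inertial term is handled as by Alvarez and Attouch [6]. Cycles are an established way to disprove convergence, see Goujaud et al. [7]. One component of our lower bound adapts the classical maximum-of-coordinates function [8].

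Section 2 states the algorithm and the tools we need. Section 3 contains the theorems, Section 4 applies them to particular line searches, and Section 5 concludes.

## 2. Preliminaries

Throughout, Assumptions 1 and 2 hold, $\operatorname{dom}g$ is closed, and the solution set $S_*$ of (1) is nonempty. We write $\Phi:=F-\min F$ and fix a gauge $\nu$.

**Algorithm 1.** Line Search$(x,\sigma,\theta,\delta)$.

1. **Input** $x\in\operatorname{dom}g$, $\sigma>0$, $\theta\in(0,1)$ and $\delta>0$. Set $\alpha=\sigma$.
2. **While** (2) fails for $L=T_\alpha x$ and $S=T_\alpha L$, replace $\alpha$ by $\theta\alpha$.
3. **Output** $\alpha$.

The search with the maximum terminates for every positive tolerance [2]. Since $\nu(a,b)\le\nu(1,1)\max\{a,b\}$, Algorithm 1 terminates too.

**Algorithm 2.** Given $x_0,x_1\in\operatorname{dom}g$, $\beta_n\ge0$ and $\gamma_0=\sigma$, compute for $n\ge1$

$$
\begin{aligned}
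y_n&=P_{\operatorname{dom}g}\big(x_n+\beta_n(x_n-x_{n-1})\big),\\
\gamma_n&=\text{Line Search}(y_n,\gamma_{n-1},\theta,\delta),\\
z_n&=T_{\gamma_n}y_n,\qquad x_{n+1}=T_{\gamma_n}z_n .
\end{aligned}
$$

When $\nu$ is the mean, this is Algorithm 9 of [4] with the step rule of [4, Remark 1].

We use three known facts.

**Lemma 1** ([1, Lemma 2.4]). *If $x\in\operatorname{dom}g$ and $0<\alpha\le\alpha'$, then*
$$\|T_\alpha x-x\|\le\|T_{\alpha'}x-x\|\le(\alpha'/\alpha)\|T_\alpha x-x\|.$$

**Lemma 2** ([8,9]). *If $f:H\to\mathbb R$ is convex and $\nabla f$ is $\ell$-Lipschitz, then for all $x,z\in H$,*
$$f(z)-f(x)\le\langle\nabla f(z),z-x\rangle-\tfrac1{2\ell}\|\nabla f(z)-\nabla f(x)\|^2.$$

**Lemma 3** (Opial, see [9]). *If $\|x_n-x^*\|$ converges for every $x^*\in S_*$ and all weak cluster points of $\{x_n\}$ lie in $S_*$, then $\{x_n\}$ converges weakly to a point of $S_*$.*

Our examples start from *polyhedral* functions, meaning maxima of finitely many affine functions.

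**Lemma 4.** *Let $\phi$ be polyhedral on $\mathbb R^d$ and let $r>0$. There is a convex $C^\infty$ function $f\ge\phi$ with Lipschitz gradient such that $f(x)=\phi(x)$ and $\nabla f(x)=\nabla\phi(x)$ whenever $\phi$ is affine on the ball $B(x,r)$.*

**Proof.** Let $f=\phi*\chi$, where $\chi$ is an even smooth probability density supported in $B(0,r/2)$. Convolution preserves convexity and affine functions, and Jensen's inequality gives $f\ge\phi$. Since $\nabla\phi$ is essentially bounded, $\nabla f=\nabla\phi*\chi$ is Lipschitz. ∎

## 3. Main Results

We begin with estimates for a single step.

**Lemma 5.** *Let $y\in\operatorname{dom}g$ and $z=T_\alpha y$. Put*
$$A=\alpha\|\nabla f(z)-\nabla f(y)\|,\qquad u=y-z+\alpha(\nabla f(z)-\nabla f(y)).$$
*Then:*

*(i) $u/\alpha\in\nabla f(z)+\partial g(z)$, and $\|T_{\alpha'}z-z\|\le(\alpha'/\alpha)\|u\|$ for all $\alpha'>0$;*

*(ii) $2\alpha(F(z)-F(y))\le2\langle u,z-y\rangle=A^2-\|z-y\|^2-\|u\|^2$;*

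*(iii) $\|z-x^*\|^2+2\alpha\Phi(z)\le\|y-x^*\|^2+A^2-\|u\|^2$ for all $x^*\in S_*$.*

**Proof.** The optimality condition $(y-z)/\alpha-\nabla f(y)\in\partial g(z)$ gives the inclusion in (i). Hence $z=\operatorname{prox}_{\alpha'g}(z-\alpha'\nabla f(z)+\alpha'u/\alpha)$, and nonexpansiveness gives the rest of (i).

The inequality in (ii) is the subgradient inequality. The identity follows by expanding $\|u+(z-y)\|^2=A^2$.

For (iii), add the inequalities

$$
\begin{aligned}
f(z)-f(y)&\le\langle\nabla f(z),z-y\rangle,\\
f(y)-f(x^*)&\le\langle\nabla f(y),y-x^*\rangle,\\
g(z)-g(x^*)&\le\langle (y-z)/\alpha-\nabla f(y),z-x^*\rangle .
\end{aligned}
$$

This yields
$$2\alpha\Phi(z)\le2\langle u+z-y,z-y\rangle+2\langle y-z,z-x^*\rangle.$$
By (ii), the first term is $A^2+\|z-y\|^2-\|u\|^2$. The second is $\|y-x^*\|^2-\|z-x^*\|^2-\|z-y\|^2$. ∎

For a run of Algorithm 2, put

$$p_n=\|z_n-y_n\|,\qquad q_n=\|x_{n+1}-z_n\|,\qquad s_n=p_n+q_n,$$
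$$A_n=\gamma_n\|\nabla f(z_n)-\nabla f(y_n)\|,\qquad B_n=\gamma_n\|\nabla f(x_{n+1})-\nabla f(z_n)\|.$$

The accepted step satisfies $\nu(A_n,B_n)\le\delta s_n$. With $\rho:=\delta/\delta_*$, definition (3) gives

$$A_n^2+B_n^2\le\rho^2s_n^2. \tag{5}$$

Let $u_n$ and $w_n$ be the vectors $u$ of Lemma 5 for the steps $y_n\mapsto z_n$ and $z_n\mapsto x_{n+1}$. Fix $x^*\in S_*$ and set
$$h_n=\|x_n-x^*\|^2,\qquad E_{n+1}=2\gamma_n\Phi(x_{n+1})+\|w_n\|^2.$$
Lemma 5(i) gives $q_n\le\|u_n\|$. Parts (ii) and (iii) therefore give

$$2\gamma_n\Phi(z_n)\le2\gamma_n\Phi(y_n)+A_n^2-p_n^2-q_n^2, \tag{6}$$

$$E_{n+1}\le2\gamma_n\Phi(z_n)+B_n^2-q_n^2, \tag{7}$$

$$h_{n+1}+2\gamma_n\Phi(z_n)+E_{n+1}\le\|y_n-x^*\|^2+A_n^2+B_n^2-q_n^2. \tag{8}$$

### 3.1. The exact tolerance

**Theorem 1.** *Suppose that $f$ is finite with Lipschitz gradient on $H$, that $\delta\le\delta_*$, and that $\beta_n\to0$. Then the sequence $\{x_n\}$ of Algorithm 2 converges weakly to a point of $S_*$, and $\Phi(x_n)=o(1/n)$.*

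**Proof.** Let $\ell>0$ be a Lipschitz constant of $\nabla f$. Every trial step $\alpha\le\delta/(\ell\nu(1,1))$ is accepted, so $\gamma_n$ is eventually equal to a constant $\gamma$. We consider only large $n$.

Enlarge $\ell$ so that $c:=1/(2\gamma\ell)\le1$. Put $d_n=\|x_n-x_{n-1}\|$ and $\varepsilon_n=\|y_n-x_n\|$, so that $\varepsilon_n\le\beta_nd_n$. Below, $C$ denotes constants independent of $n$.

By (5), $\|u_n\|\le p_n+A_n\le2s_n$. Also,
$$\gamma^2\|\nabla f(z_n)-\nabla f(x_n)\|^2\ge A_n^2/2-\gamma^2\ell^2\varepsilon_n^2.$$
Combining Lemma 2 with the subgradient inequality for $g$ and the identity in Lemma 5(ii), we obtain

$$
\begin{aligned}
2\gamma(F(z_n)-F(x_n))&\le(1-c)A_n^2-p_n^2-q_n^2+4s_n\varepsilon_n+\gamma\ell\varepsilon_n^2,\\
2\gamma(F(x_{n+1})-F(z_n))&\le(1-c)B_n^2-q_n^2-\|w_n\|^2.
\end{aligned}
$$

Since $A_n^2+B_n^2\le s_n^2\le2p_n^2+2q_n^2$, their sum gives
$$E_{n+1}\le2\gamma\Phi(x_n)+p_n^2-cs_n^2+C(s_n\varepsilon_n+\varepsilon_n^2).$$

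The map $T_\gamma-I$ is Lipschitz, and $\|T_\gamma x_n-x_n\|\le\|w_{n-1}\|$ by Lemma 5(i). Hence $p_n\le\|w_{n-1}\|+C\varepsilon_n$, and
$$p_n^2-\|w_{n-1}\|^2\le2p_n(p_n-\|w_{n-1}\|)\le Cs_n\varepsilon_n.$$
Young's inequality now yields

$$E_{n+1}\le E_n-\tfrac c2s_n^2+C\beta_n^2d_n^2. \tag{9}$$

From $d_{n+1}\le s_n+\varepsilon_n$ we get $s_n^2\ge d_{n+1}^2/2-\beta_n^2d_n^2$. As $\beta_n\to0$, the quantity $W_n:=E_n+\frac c8d_n^2$ eventually satisfies
$$W_{n+1}\le W_n-\tfrac c8d_{n+1}^2.$$
Thus $\sum d_n^2<\infty$, and (9) gives $\sum s_n^2<\infty$.

Nonexpansiveness of the projection gives
$$\|y_n-x^*\|^2\le h_n+\beta_n(h_n-h_{n-1})+\beta_n(1+\beta_n)d_n^2.$$
Once $\beta_n\le1/2$, inequality (8) therefore implies
$$h_{n+1}-h_n+E_{n+1}\le\tfrac12[h_n-h_{n-1}]_++d_n^2+s_n^2.$$
It follows that $\sum[h_{n+1}-h_n]_+<\infty$. Hence $h_n$ converges, and summing the last inequality gives $\sum E_n<\infty$.

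The sequence $W_n$ is summable and eventually nonincreasing, so $W_n=o(1/n)$. This proves the rate. Since $F$ is weakly lower semicontinuous, every weak cluster point lies in $S_*$, and Lemma 3 applies. ∎

When $\beta_n\equiv0$, we have $y_n=x_n$ and the Lipschitz constant can be avoided. Put
$$U_n=2\gamma_n\Phi(x_n)+p_n^2,\qquad D_n=2p_n^2+2q_n^2-A_n^2-B_n^2.$$
Then

$$D_n\ge s_n^2-A_n^2-B_n^2\ge(1-\rho^2)s_n^2. \tag{10}$$

By Lemma 5(i), $p_{n+1}\le(\gamma_{n+1}/\gamma_n)\|w_n\|$. Using $\gamma_{n+1}\le\gamma_n$, and then adding (6) and (7), we find

$$U_{n+1}\le\frac{\gamma_n}{\gamma_{n+1}}U_{n+1}\le E_{n+1}\le U_n-D_n. \tag{11}$$

**Theorem 2.** *Let $\delta<\delta_*$ and $\beta_n\equiv0$. Then $\{x_n\}$ converges weakly to a point of $S_*$ and $\Phi(x_n)\to0$. Neither a Lipschitz gradient nor a positive lower bound on $\gamma_n$ is required.*

**Proof.** By (10) and (11), $\sum s_n^2<\infty$ and $U_n/\gamma_n$ is nonincreasing. By (8), $h_{n+1}+E_{n+1}\le h_n+s_n^2$. Hence $h_n$ converges and $E_n\to0$. Since $2\Phi(x_n)\le U_n/\gamma_n$, Lemma 3 reduces the theorem to showing that $E_{n+1}/\gamma_n\to0$ along a subsequence. This is clear if $\inf\gamma_n>0$.

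Otherwise, the trial step $\alpha_n=\gamma_n/\theta$ is rejected for infinitely many $n$. Restrict to these indices, and let $L_n,S_n$ be the rejected points. Lemma 1 gives
$$p_n\le\|L_n-x_n\|\le p_n/\theta\to0.$$
Lemma 5(i) and Assumption 2 then give $\|S_n-L_n\|\to0$. Both gradient differences in (2) thus tend to zero. The failure of (2) forces $\|L_n-x_n\|/\alpha_n\to0$, and so $p_n/\gamma_n\to0$.

Assumption 2 also gives $(A_n+B_n)/\gamma_n\to0$. Since
$$\|w_n\|\le q_n+B_n\le\|u_n\|+B_n\le p_n+A_n+B_n,$$
we obtain $\|w_n\|/\gamma_n\to0$. Finally, $w_n/\gamma_n\in\partial F(x_{n+1})$ implies
$$\frac{E_{n+1}}{\gamma_n}\le\frac{\|w_n\|}{\gamma_n}\big(2\sqrt{h_{n+1}}+\|w_n\|\big)\to0. \qquad ∎$$

The next theorem shows that $\delta_*$ cannot be exceeded for any gauge.

**Theorem 3.** *Let $\delta>\delta_*$, $\sigma>0$, $\theta\in(0,1)$, and let $\{\beta_n\}$ be nonnegative and summable. There are a coercive convex $C^\infty$ function $f$ on $\mathbb R^2$ with Lipschitz gradient and points $x_0=x_1$ such that, for Algorithm 2 with $g=0$:*

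*(i) $\gamma_n=\sigma$ for all $n$;*

*(ii) $\{x_n\}$ does not converge, and $\liminf\Phi(x_n)>0$.*

**Proof.** It suffices to treat $\sigma=1$ and then divide $f$ by $\sigma$. By continuity, there are $a,b>0$ with $a^2+b^2=1$ and $\nu(a,b)<\delta$.

*The cycle.* For $0<t<\min\{a,b^2\}$ and $\varepsilon>0$, define the coercive polyhedral function

$$\phi(\xi,\eta)=\max\big\{(a-t)|\xi+\varepsilon|+b\eta+2at,\ \ (a+t)|\xi-\varepsilon|-b\eta\big\}.$$

Consider the points
$$o_1=(0,b),\quad o_2=(t-a,0),\quad o_3=(0,-b),\quad o_4=(t+a,0).$$
For $\varepsilon=0$, the first expression in the maximum minus the second takes the values
$$2b^2+2at,\qquad 2t^2,\qquad -2b^2+2at,\qquad -2t^2$$
at these points. The first two are positive and the last two are negative. So, for small $\varepsilon>0$, the function $\phi$ is affine near each $o_i$, with gradients

$$G_1=(a-t,b),\quad G_2=(t-a,b),\quad G_3=(-a-t,-b),\quad G_4=(a+t,-b).$$

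We have $o_i-G_i=o_{i+1}$, with indices modulo $4$. For two unit steps from $o_1$ (upper sign) or $o_3$ (lower sign), the gradient differences and the total length are
$$A=2(a\mp t),\qquad B=2\sqrt{b^2+t^2},\qquad s=2\sqrt{(a\mp t)^2+b^2}.$$
These tend to $2a$, $2b$ and $2$ as $t\to0$. Fix $t$ so that $\nu(A,B)<\delta s$ for both signs, and then fix $\varepsilon$.

No slope of $\phi$ has a larger norm than $G_3$. The lead of the affine piece with slope $G_3$ over the other pieces therefore does not decrease along the ray $o_3+[0,\infty)G_3$. Choose $r>0$ so that $\phi$ is affine on every ball of radius $2r$ centered at some $o_i$ or at a point of this ray. Let $f$ be given by Lemma 4.

If $\|\zeta\|\le r$, an iteration from $y_n=o_1+\zeta$ accepts the unit step and returns $o_3+\zeta$. The same holds with $o_1$ and $o_3$ exchanged.

*The inertial terms.* Define $k_1=0$ and $k_{n+1}=\beta_nk_n+2$. This sequence is bounded because $\beta_n\to0$. Put
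$$V=\max\{\|G_3\|\sup_nk_n,\ 2b+2r\}.$$
Choose $N\ge2$ with $V\sum_{n\ge N}\beta_n\le r$, and start from
$$x_0=x_1=o_3+(k_2+\dots+k_N)G_3.$$
For $n<N$, the points $y_n,z_n,x_{n+1}$ lie on the ray, the unit step is accepted, and $x_{n+1}=x_n-k_{n+1}G_3$. Thus $x_N=o_3$.

For $n\ge N$, induction shows that $x_n$ is alternately $o_3+\zeta_n$ and $o_1+\zeta_n$, where
$$\zeta_N=0,\qquad\zeta_{n+1}=\zeta_n+\beta_n(x_n-x_{n-1}).$$
Indeed, at each stage $\|x_n-x_{n-1}\|\le V$, so $\|\zeta_{n+1}\|\le V\sum_{j=N}^n\beta_j\le r$.

Consequently, $\|x_{n+1}-x_n\|\to2b$ and $\|\nabla f(x_n)\|\ge b$. Lemma 2, with $z$ a minimizer, gives $\Phi(x_n)\ge b^2/(2\ell)$, where $\ell$ is a Lipschitz constant of $\nabla f$. ∎

Composing this example with the orthogonal projection onto a plane, and using Theorem 1, we obtain the classification.

**Corollary 1.** *Let $\dim H\ge2$. Fix a gauge, $\sigma$, $\theta$ and a summable sequence $\{\beta_n\}$. Algorithm 2 converges weakly to a solution, for all starting points and all problems (1) in which $f$ has a Lipschitz gradient on $H$, if and only if $\delta\le\delta_*$.*

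### 3.2. The complexity constant

In this subsection, $\beta_n\equiv0$ and $0<\delta\le\delta_*$. We measure the initial data by

$$R^2:=d(x_1,S_*)^2+2\gamma_1\Phi(x_1)+\|z_1-x_1\|^2.$$

**Theorem 4.** *If the number $K$ in (4) is finite, then for every $N\ge1$,*

$$\min_{n\le N}\min\{\Phi(x_n),\Phi(z_n)\}\le\frac{KR^2}{2\sum_{n=1}^N\gamma_n}\le\frac{KR^2}{2\gamma_NN}.$$

**Proof.** Take $x^*$ to be the solution nearest to $x_1$, so that $R^2=h_1+U_1$. Adding (7) and (8) gives
$$h_{n+1}+2E_{n+1}+4\gamma_n\Phi(x_n)\le h_n+2U_n+B_n^2-D_n.$$
Adding twice (6) to this gives
$$h_{n+1}+2E_{n+1}+4\gamma_n\Phi(z_n)\le h_n+2U_n+A_n^2-2D_n.$$

Let $\Phi_n=\min\{\Phi(x_n),\Phi(z_n)\}$. By (4), homogeneity and (10), we have $D_n\ge0$ and $\min\{A_n,B_n\}^2\le KD_n$. Use the first inequality if $B_n\le A_n$ and the second otherwise. In both cases,
$$h_{n+1}+2E_{n+1}+4\gamma_n\Phi_n\le h_n+2U_n+(K-1)D_n.$$
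By (11), $D_n\le U_n-E_{n+1}$ and $U_{n+1}\le E_{n+1}$. Hence
$$h_{n+1}+(K+1)U_{n+1}+4\gamma_n\Phi_n\le h_n+(K+1)U_n.$$
Summation gives $4\sum_{n\le N}\gamma_n\Phi_n\le(K+1)R^2\le2KR^2$. ∎

For the lower bound we assemble runs from simple parts. A *model of length $N$* consists of:

- a polyhedral function $\phi\ge0$;
- points $P_0,\dots,P_{2N}$, near each of which $\phi$ is affine, with $P_{i+1}=P_i-\nabla\phi(P_i)$ for $i<2N$;
- a point $P_*$ near which $\phi$ vanishes.

Its *size* is $\|P_0-P_*\|^2+2\phi(P_0)+\|\nabla\phi(P_0)\|^2$. Its quantities $A_n,B_n,p_n,q_n,s_n$ are computed from $(y_n,z_n,x_{n+1})=(P_{2n-2},P_{2n-1},P_{2n})$ and $\gamma_n=1$.

Suppose that $\nu(A_n,B_n)\le\delta s_n$ for all $n\le N$. Smooth $\phi$ by Lemma 4 with a small radius, and divide by $\sigma$. The model then becomes a run of Algorithm 2 with $g=0$ and $\gamma_1=\dots=\gamma_N=\sigma$. Its errors are $\phi(P_i)/\sigma$, and $R^2$ is at most the size.

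Models $\phi_k$ of the same length can be combined with weights $\omega_k\ge0$, omitting those of weight zero. On the product space, take the function $\sum_k\omega_k\phi_k(\xi^k/\sqrt{\omega_k})$ and the points $(\sqrt{\omega_k}P_i^k)_k$. The values, the sizes and the squares $A_n^2,B_n^2,p_n^2,q_n^2$ all add with weights $\omega_k$. By Minkowski's inequality, $s_n^2$ is at least the weighted sum of the individual $s_n^2$.

**Lemma 6.** *For $\lambda\in(0,1)$ and $N\ge1$, there are two models of length $N$ and size at most $5$ for which $\lambda^{2-2n}(A_n^2,B_n^2,p_n^2,q_n^2)$ equals, respectively,*

$$(1+3\lambda^2,\,0,\,1,\,\lambda^2)\qquad\text{and}\qquad(0,\,1+3\lambda^2,\,1,\,1). \tag{12}$$

*The first has $\phi(P_i)\ge\lambda^{2N}$ for odd $i$, and the second for even $i$.*

**Proof.** Work in $\mathbb R^{N+1}$ with its standard basis. Let $c_i=\lambda^{i-1}\sqrt{1-\lambda^2}$ for $1\le i\le N$, and $c_{N+1}=\lambda^N$. For $0\le j\le N$, put

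$$v_j=(-1)^j\sum_{i>j}c_ie_i,\qquad Q_{2j}=\sum_{i\le j}(-1)^ic_ie_i,\qquad Q_{2j-1}=Q_{2j}+v_j.$$

Then $\langle v_j,v_k\rangle=(-1)^{j+k}\lambda^{2\max\{j,k\}}$, and $Q_{2j+1}=Q_{2j}-v_j$ for $j<N$.

We have $\langle v_k,Q_{2j}\rangle=0$ for $k\ge j$. For $k<j$,
$$\langle v_k,Q_{2j}\rangle=-c_{k+1}^2+c_{k+2}^2-\dots\pm c_j^2<0,$$
because $c_1>\dots>c_N$. Define
$$\phi(x)=\max\Big\{0,\ \max_{0\le k\le N}\big(\langle v_k,x\rangle+(N+1-k)\tau\big)\Big\}.$$
For small $\tau>0$, the $j$-th piece is the only active one at $Q_{2j}$. Since $\langle v_k,v_j\rangle\le\|v_j\|^2$ for all $k$, it is also the only active one at $Q_{2j-1}$, where its value is at least $\lambda^{2j}$.

The $v_k$ are linearly independent, so some $\bar x$ satisfies $\langle v_k,\bar x\rangle=-1$ for all $k$. The function $\phi$ vanishes near $P_*=(N+2)\tau\bar x$.

Take $P_i=Q_i$ for the first model and $P_i=Q_{i-1}$ for the second. The gradients in iteration $n$ are $(v_{n-1},v_n,v_n)$ and $(v_{n-1},v_{n-1},v_n)$, respectively, which gives (12). As $\tau\to0$, the sizes tend to $1$ and $4$. ∎

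The third model starts near a minimizer, moves far away in orthogonal steps, and returns slowly.

**Lemma 7.** *Let $0<\varepsilon<1/3$ and $\lambda=1-3\varepsilon$. For all large $N$, there is a model of length $N$ and size at most $5$ with $\phi(P_i)\ge1/(64\varepsilon N)$ for all $i$, and*

$$A_n^2=2\lambda^{2n-2},\qquad B_n^2=(1+\lambda^2)\lambda^{2n-2},\qquad p_n,q_n\ge\lambda^{n-1}. \tag{13}$$

*There is one exception: at a single index $n$, independent of $N$, the formula for $B_n$ holds up to an error that tends to zero as $N\to\infty$.*

**Proof.** Let $J=2\lceil1/(3\varepsilon)\rceil$, $N>J$ and $\eta=1/(4N)$. In $\mathbb R^{2N+1}$, with standard basis $e_0,\dots,e_{2N}$, put $\mu_i=\lambda^{\lfloor i/2\rfloor}$ and $M=\sum_{i<J}\mu_ie_i$. Then
$$\|M\|^2=\frac{2(1-\lambda^J)}{1-\lambda^2}\ge\frac{1-e^{-2}}{3\varepsilon}\ge\frac1{4\varepsilon}.$$
For $0\le i\le2N$, define

$$\pi_i(x)=-\mu_i\langle e_i,x\rangle+\begin{cases}\eta\|M\|^2,&i<J,\\ \eta\langle M,x\rangle,&i\ge J,\end{cases}\qquad P_i=\sum_{k<i}\mu_ke_k-\eta[i-J]_+M.$$

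Then $P_{i+1}=P_i-\nabla\pi_i$. With $\vartheta_i=1-\eta[i-J]_+\in[1/2,1]$, we have $\pi_i(P_i)=\eta\vartheta_i\|M\|^2$. The other pieces compare as follows.

- If $k>i$, then $\langle e_k,P_i\rangle=0$ and $\pi_k(P_i)\le\pi_i(P_i)$.
- If $J\le k<i$, then $\pi_k(P_i)=\pi_i(P_i)-\mu_k^2$.
- If $k<\min\{i,J\}$, then $\pi_k(P_i)=\eta\|M\|^2-\vartheta_i\mu_k^2$, which is negative for large $N$.

For small $\tau>0$, the $i$-th piece is therefore the only one active at $P_i$ in
$$\phi(x)=\max\Big\{0,\ \max_i\big(\pi_i(x)-\tfrac14\eta\|M\|^2+(2N-i)\tau\big)\Big\}.$$
Moreover, $\phi(P_i)\ge\eta\|M\|^2/4\ge1/(64\varepsilon N)$.

Let $P_*=\eta\|M\|^2\sum_{k<J}e_k/\mu_k$. Then $\pi_i(P_*)=0$ for $i<J$, while for $i\ge J$,
$$\pi_i(P_*)=\eta^2J\|M\|^2<\eta\|M\|^2/4.$$
So $\phi$ vanishes near $P_*$ when $\tau$ is small. Since $J$ and $\|M\|$ do not depend on $N$, the size is arbitrarily close to $1$ for large $N$ and small $\tau$.

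Finally, $\nabla\pi_i=-\mu_ie_i$ for $i<J$, and $\nabla\pi_i=-\mu_ie_i+\eta M$ with $M\perp e_i$ for $i\ge J$. This gives (13), apart from an error of at most $\eta\|M\|$ in $B_{J/2}$. ∎

**Theorem 5.** *Fix $\sigma>0$, $\theta\in(0,1)$ and $0<\kappa<K$, where $K$ may be infinite. For all large $N$, there are a convex $C^\infty$ function $f$ on a Euclidean space of dimension depending on $N$, with Lipschitz gradient and a minimizer, and a starting point, such that Algorithm 2 with $g=0$ and $\beta_n\equiv0$ has $\gamma_1=\dots=\gamma_N=\sigma$ and*

$$\Phi(x)\ge\frac{\kappa R^2}{320\,\sigma N}>0\qquad\text{for all }x\in\{x_1,\dots,x_{N+1},z_1,\dots,z_N\}.$$

**Proof.** If $\kappa\le8$, use the model $\phi(\xi)=\max\{0,\xi/(4N)\}$ with $P_0=1$ and $P_*=-1/10$. It has $A_n=B_n=0$, size less than $2$, and values at least $1/(8N)$. This suffices.

Let $\kappa>8$. By (4), some $(a,b)$ with $\nu(a,b)\le\delta$ satisfies $\min\{a,b\}^2>\kappa(1-a^2-b^2)$. After shrinking this pair slightly, we have
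$$\nu(a,b)<\delta,\qquad\varepsilon:=1-a^2-b^2>0,\qquad m^2>\kappa\varepsilon,$$
where $m=\min\{a,b\}$. Since $m^2\le1/2$, we get $\varepsilon<1/16$ and $\lambda:=1-3\varepsilon>2/3$.

Combine the model of Lemma 7, with weight $\omega_0=m^2/2$, and the two models of Lemma 6, with the nonnegative weights determined by
$$2\omega_0+(1+3\lambda^2)\omega_1=a^2,\qquad(1+\lambda^2)\omega_0+(1+3\lambda^2)\omega_2=b^2.$$
Disregarding for now the error in Lemma 7, the combined model has $(A_n,B_n)=\lambda^{n-1}(a,b)$.

Each of the three components satisfies $A_n^2+B_n^2\le(1-\varepsilon)s_n^2$. This follows from (12), (13) and

$$1+3\lambda^2\le3+\lambda^2=4-3\varepsilon(1+\lambda)\le4(1-\varepsilon),$$
$$(1+\lambda)^2-(1+3\lambda^2)=6\lambda\varepsilon\ge\varepsilon(1+\lambda)^2.$$

The combined model therefore has
$$s_n^2\ge\lambda^{2n-2}\,\frac{a^2+b^2}{1-\varepsilon}=\lambda^{2n-2}.$$
Hence $\nu(A_n,B_n)/s_n\le\nu(a,b)<\delta$. The error in Lemma 7 affects only $B_n$ at one fixed index and tends to zero. So every test is passed when $N$ is large.

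Adding the two equations for the weights gives $2(\omega_0+\omega_1+\omega_2)\le a^2+b^2\le1$. Thus $R^2\le5/2$. All values of the combined model are at least
$$\frac{\omega_0}{64\varepsilon N}\ge\frac{\kappa}{128N}\ge\frac{\kappa R^2}{320N}. \qquad ∎$$

## 4. Applications to Particular Line Searches

Table 1 evaluates (3) and (4). In the first two rows, $\nu(a,b)\le\delta_*$ implies $a+b\le1$, so that $1-a^2-b^2\ge2ab$ and $K=1$. In the last two rows, the extreme case in (4) is $a=b$.

**Table 1.** Exact tolerances and complexity constants for Algorithm 2.

| $\nu(a,b)$ | $\delta_*$ | $K$ for $\delta\le\delta_*$ |
|---|---|---|
| $(a+b)/2$, as in [4] | $1/2$ | $1$ |
| $\mu a+(1-\mu)b$, $0<\mu<1$ | $\min\{\mu,1-\mu\}$ | $1$ |
| $\max\{a,b\}$, as in [2] | $1/\sqrt2$ | $\max\{1,\ \delta^2/(1-2\delta^2)\}$ |
| $\sqrt{a^2+b^2}$ | $1$ | $\max\{1,\ \delta^2/(2-2\delta^2)\}$ |

The last row with $\delta=1$ is the most permissive test of the form (2) that converges in the sense of Corollary 1. It accepts every trial step that any other such test accepts.

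The mean and the maximum behave very differently at their exact tolerances.

**Corollary 2.** *Let $\beta_n\equiv0$ and $N\ge1$.*

*(i) For the mean with $\delta\le1/2$, one of the points $x_1,z_1,\dots,x_N,z_N$ has error at most $R^2/(2\gamma_NN)$.*

*(ii) For the maximum with $\delta=1/\sqrt2$, there is a finite-dimensional convex problem with Lipschitz gradient, depending on $N$, on which $\gamma_1=\dots=\gamma_N=\sigma$ and all these points have error at least $R^2/(11\sigma)>0$.*

**Proof.** Part (i) is Theorem 4 with $K=1$.

For (ii), choose $\lambda<1$ with $\lambda^{2N}\ge10/11$, and combine the two models of Lemma 6 with weights $1/2$. Then
$$A_n=B_n=\lambda^{n-1}\sqrt{(1+3\lambda^2)/2}\le\lambda^{n-1}(1+\lambda)/\sqrt2\le s_n/\sqrt2,$$
so every test is passed. The size is at most $5$, and all values are at least $\lambda^{2N}/2\ge5/11$. ∎

The authors of [4] ask for conditions on the inertia weaker than summability. For Algorithm 2 with a Lipschitz gradient, Theorem 1 needs only $\beta_n\to0$. The following example shows that no small positive bound on $\beta_n$ can replace this condition over the full range of $\delta$.

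**Example 1.** Let $\beta_n\equiv\beta>0$, $\sigma=1$, $g=0$ and $c=2/(1+\beta)$. Obtain $f$ from Lemma 4, with a small radius, applied to the coercive function
$$\phi(\xi,\eta)=\max\{3\eta,\ 4(|\xi|-2)-3\eta\}.$$
Since $c<2<4-c$, unit steps from $x_0=(c,0)$ and $x_1=(-c,0)$ give
$$x_n=((-1)^nc,0),\qquad y_n=((-1)^n(4-c),0),\qquad z_n=((-1)^{n+1}c,3).$$
Here $A_n=2\sqrt{13}$, $B_n=0$ and $s_n=8$. The mean test accepts these steps whenever $\delta\ge\sqrt{13}/8$. This value is below $\delta_*=1/2$, and the iterates do not converge.

## 5. Conclusions

For two-step line searches with nonincreasing step sizes, Lipschitz gradients and summable inertia, the unit disc is the exact convergence boundary in every dimension at least two. In this setting, the tolerance $1/8$ of [4] can be raised to $1/2$ and no further. Without inertia, the number $K$ determines the complexity constant for the best iterate up to an absolute factor. In particular, the averaged test of [4] keeps a uniform $O(1/N)$ bound at its exact tolerance, while the maximum test has no uniform rate at its own.

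We have not determined the exact tolerance in dimension one, or when inertia is combined with a non-Lipschitz gradient. Theorem 3 also applies to searches that restart from $\sigma$, because its example never reduces the step. Our convergence theorems and upper bounds use the monotonicity of the step sizes and do not cover that version.
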